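\documentclass[letterpaper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem,hyperref}

\newcommand{\EE}{\mathbf{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}

\begin{document}

\title{How Often Does Competition Fail in Large Markets?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A seller with one item and i.i.d.\ buyers can replace an auction by posted prices if she attracts enough additional buyers. Let $m_n$ be the number of buyers that optimal dynamic pricing needs to match the expected welfare of the optimal mechanism with $n$ buyers. Correa, Livanos, Pizarro and Verdugo showed that the large market value of $m_n/n$ is at most $e$ when the distribution is fixed and satisfies the extreme value condition. We determine what remains of this guarantee for an arbitrary fixed non-negative distribution with finite mean.

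We construct one distribution on $[0,1]$, with non-decreasing density, for which $m_n\sim n\ln n$ along a subsequence. No fixed distribution does worse. Such failures need not be rare. When market size $n$ has weight $1/n$, we prove that a probability measure $\mu$ on $[1,\infty)$ is the limit law of $m_n/n$ for some fixed distribution if and only if $\int b\dd\mu\le 1$, where $b$ is the inverse of $\beta\mapsto\beta^{\beta/(\beta-1)}$. Consequently, for $C\ge e$, the supremum of the logarithmic density of the market sizes at which $Cn$ buyers do not suffice is the smallest root of $\theta=C^{\theta-1}$. For $C=4$ it is exactly $1/2$. The same characterization holds for revenue under regular distributions.
\end{abstract}

\section{Introduction}

Since the work of Bulow and Klemperer \cite{BK96}, a standard way to evaluate a simple selling mechanism has been to count the buyers it needs to catch up with the optimal one. Consider a single item and i.i.d.\ valuations drawn from $F$. The optimal welfare with $n$ buyers is the expected maximum $E_n(F)$. The best sequence of posted prices for $m$ buyers has welfare $G_m(F)$, the value of an optimal stopping problem. We study
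\begin{equation}\label{eq:def}
m_n(F)=\min\{m: G_m(F)\ge E_n(F)\}\qquad\text{and}\qquad c_n(F)=m_n(F)/n.
\end{equation}

Two results frame the problem. Brustle, Correa, D\"utting and Verdugo \cite{BCDV24} proved that $c_n(F)$ is unbounded when $F$ is chosen after $n$. Correa, Livanos, Pizarro and Verdugo \cite{CLPV25} fixed $F$ first, and defined the large market competition complexity $\mathcal C(F)=\liminf_n c_n(F)$. If $F$ satisfies the extreme value condition with index $\gamma<1$, they obtain
\[
\mathcal C(F)=(1-\gamma)\,\Gamma(1-\gamma)^{1/\gamma}\le e,
\]
with the limiting value at $\gamma=0$. This escape from the impossibility uses two assumptions: the distribution does not depend on the market size, and its normalized maxima converge in law. We ask how much is achieved by the first assumption alone. A distribution that is hard for one market size must now also serve all the others, so the question is how hard it can be, and how often.

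\subsection{Our Results and Contribution}

We answer both questions exactly, measuring sets of market sizes by their logarithmic density. All distributions are non-negative and have finite mean. Table~\ref{tab:results} summarizes the results, and the formal statements are in Section~\ref{sec:results}.

\paragraph{Hard Distributions.}
Give weight $1/n$ to market size $n$, and call the limit law of $c_n(F)$ under these weights the \emph{competition profile} of $F$, when it exists. Let $b$ be the inverse of
\[
H(\beta)=\beta^{\beta/(\beta-1)},\qquad H(0)=1,\qquad H(1)=e.
\]
We show that every probability measure $\mu$ on $[1,\infty)$ with $\int b\dd\mu\le1$ is a competition profile. For example, there is a fixed distribution that needs about $4n$ buyers on half of the market sizes and about $n$ on the other half. Taking $\mu$ with unbounded support gives a fixed distribution for which \emph{every} constant scaling factor fails on a set of positive density. We also construct a distribution with $m_n\sim n\ln n$ along a subsequence.

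These examples have non-decreasing densities on $[0,1]$. Hence neither regularity nor a monotone hazard rate can replace the extreme value condition. Along subsequences, the same behavior occurs with unbounded support.

\paragraph{Tightness.}
No other profile is possible. For every distribution we prove that
\begin{equation}\label{eq:budget}
\sum_{n\le N}\frac{b(c_n(F))}{n}\le(1+o(1))\ln N .
\end{equation}
For $C\ge e$, it follows that the supremum over $F$ of the density of the market sizes at which $Cn$ buyers fail is $\theta(C)=1/b(C)$. This is the smallest root of $\theta=C^{\theta-1}$, so that
\[
\theta(e)=1,\qquad\theta(3)\approx0.826,\qquad\theta(4)=1/2,\qquad\theta(10)\approx0.137,\qquad \theta(C)\sim 1/C .
\]
Inequality \eqref{eq:budget} also gives $\mathcal C(F)\le e$ for every $F$. Thus the bound of \cite{CLPV25} on the lower limit survives without the extreme value condition, but it says little about a given large market.

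\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
Quantity & Supremum over fixed $F$ & Statement\\
\hline\hline
Upper logarithmic density of $\{n: c_n>C\}$, $C\ge e$ & $\theta(C)$ & Cor.~\ref{cor:main}\ref{cor:density}\\
\hline
$\limsup_n m_n/(n\ln n)$ & $1$ (attained) & Cor.~\ref{cor:main}\ref{cor:growth}\\
\hline
Upper logarithmic mean of $c_n$ & $e$ (attained) & Cor.~\ref{cor:main}\ref{cor:mean}\\
\hline
\end{tabular}
\caption{Competition guarantees for a fixed non-negative distribution with finite mean.}
\label{tab:results}
\end{table}

\paragraph{Techniques.}
In our examples, the probability that the optimal policy sells to the current buyer, when $k$ buyers remain, decays locally like $k^{-\beta}$ and stays well above $1/k$. On such a stretch of market sizes, $c_n$ is close to $H(\beta)$. The exponent may vary slowly with $k$, subject to having average at most one. A general distribution has no local exponent, which is the main difficulty in proving \eqref{eq:budget}. We reduce that inequality to a statement about monotone functions (Lemma~\ref{lem:integral}), which we prove by an entropy comparison followed by a decomposition into level sets.

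\subsection{Related Work}

The worst-case ratio between $G_n$ and $E_n$ is about $0.745$ \cite{HK82,K86,CFHOV21}. Kennedy and Kertz \cite{KK91} found its limit for a fixed distribution under the extreme value condition. The same condition underlies the results of Livanos and Mehta \cite{LM24} on minimization, and those of Kong and Murthy \cite{KM26} on multiple units, which include large market competition complexity. We are not aware of earlier work on how often $c_n(F)$ can be large for a fixed $F$.

When $F$ may depend on $n$, Brustle et al.\ \cite{BCDV24} show that $\Theta(\log\log(1/\eps))\cdot n$ buyers are necessary and sufficient for $(1+\eps)G_m\ge E_n$. Later work treats non-identical buyers \cite{BCDEFV24}, random order \cite{EG24} and minimization \cite{AB26}. An upper bound of order $n\ln n$ for fixed $F$ can be deduced from \cite{BCDV24}, by taking $n+1$ buyers and $\eps=e^{-O(n)}$. The new part of our $n\ln n$ result is therefore the single distribution that attains it.

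Several of our tools have precedents. Comparing the stopping recursion with a differential equation is classical in this area. We treat the distance to the top of the support as a cost, as in the minimization literature \cite{LM24,LW26,AB26}, and our inequality \eqref{eq:tangent} is a logarithmic analogue of the familiar bound $E_n\le x+n\EE(X-x)_+$. Combining hard instances at separated scales is a standard way to get lower bounds for a fixed distribution; see \cite{HKMV26} for a use in pricing. The level set decomposition was suggested by Brenier's transport-collapse method \cite{B84}. Finally, $H(p/(p-1))=(p/(p-1))^p$ is the constant in Hardy's inequality \cite{HLP}, although we do not use that inequality. The proofs of our two theorems are self-contained.

\section{Preliminaries}\label{sec:prelim}

A \emph{distribution} $F$ is always the law of a non-negative, non-constant random variable $X$ with finite mean. Atoms are allowed. We write $\omega_1(F)=\sup\{x:F(x)<1\}$ and $F^{-1}(u)=\inf\{x:F(x)\ge u\}$. For real $t\ge1$ and integer $k\ge0$, let
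\[
E_t=\int_0^\infty(1-F(x)^t)\dd x,\qquad G_0=0,\qquad G_{k+1}=\EE\max\{X,G_k\}.
\]
The sequences $G_k\le E_k$ increase strictly to $\omega_1(F)$. Hence $m_n$ is finite, at least $n$, and non-decreasing in $n$. When $\omega=\omega_1(F)<\infty$, we set
\[
V_k=-\ln(\omega-G_k),\qquad \Delta_k=V_{k+1}-V_k,\qquad U(t)=-\ln(\omega-E_t).
\]
The definitions give
\begin{equation}\label{eq:log}
e^{-\Delta_k}=\frac1{\omega-G_k}\int_{G_k}^{\omega}F(x)\dd x,\qquad e^{-U(t)}=\int_0^\omega F(x)^t\dd x .
\end{equation}

Let $\delta_c$ be the unit mass at $c$, and let
\[
\mu_N(F)=\Big(\sum_{n\le N}\frac1n\Big)^{-1}\sum_{n\le N}\frac{\delta_{c_n(F)}}n .
\]
We say that $F$ has \emph{competition profile} $\mu$ if $\mu_N(F)$ converges weakly to the probability measure $\mu$ on $[1,\infty)$. The \emph{logarithmic density} of a set $S$ of positive integers is the limit of $\frac1{\ln N}\sum_{n\in S,\,n\le N}1/n$. The upper logarithmic density is the corresponding upper limit.

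\begin{proposition}\label{prop:H}
The function $H$ is an increasing continuous bijection from $[0,\infty)$ to $[1,\infty)$. Its inverse $b$ has the following properties.
\begin{enumerate}[label=\normalfont(\roman*)]
\item $b(c)/c\to1$ as $c\to\infty$.\label{H:asym}
\item $c\le\frac e2(1+b(c))$ for $c\ge1$.\label{H:tangent}
\item $1+b(\rho c)\le\rho^2(1+b(c))$ for $c,\rho\ge1$.\label{H:scale}
\end{enumerate}
\end{proposition}

\begin{proof}
Direct integration gives $\ln H(\beta)=1+\int_0^1\ln(1+(\beta-1)u)\dd u$. For $\beta>0$ the derivative of $\ln H$ is
\begin{equation}\label{eq:a}
a(\beta)=\int_0^1\frac{u}{1+(\beta-1)u}\dd u\ge\frac1{2(1+\beta)}.
\end{equation}
So $H$ is increasing and $H(\beta)/\sqrt{1+\beta}$ is non-decreasing, which gives \ref{H:scale}. Jensen's inequality in the formula for $\ln H$ gives \ref{H:tangent}. Finally $H(\beta)/\beta=\beta^{1/(\beta-1)}\to1$ gives \ref{H:asym}.
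\end{proof}

Both theorems use a continuous counterpart of $m_n$. A \emph{rate} is a non-increasing function $h:[0,\infty)\to[0,\infty)$ that tends to zero. Given a rate and $t>0$, define
\[
q(x)=\exp\Big(-\int_0^xh\Big),\qquad W(x)=\int_0^xq,\qquad q_t(x)=\exp\Big(-\int_0^x\min\{h,1/t\}\Big).
\]
We have $e^{-x/t}\le q_t(x)\le1$, and the first inequality is strict for large $x$. So there is a unique $M_h(t)\in[t,\infty)$ with
\begin{equation}\label{eq:M}
\int_0^{M_h(t)}q_t(x)\dd x=t .
\end{equation}

\begin{lemma}\label{lem:min}
For every rate $h$ and $t>0$ we have $W(M_h(t))=\min_{s\ge0}\{W(s)+tq(s)\}$. The minimum is attained at $s_t=\inf\{x\ge0:h(x)\le1/t\}$. In particular, $M_h$ is non-decreasing.
\end{lemma}

\begin{proof}
The derivative of $W+tq$ is $q(1-th)$ almost everywhere, so $s_t$ is a minimizer. We have $q_t(x)=e^{-x/t}$ for $x\le s_t$, and $q_t(x)=e^{-s_t/t}q(x)/q(s_t)$ for $x\ge s_t$. Hence \eqref{eq:M} says that $M_h(t)>s_t$ and $\int_{s_t}^{M_h(t)}q=tq(s_t)$.
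\end{proof}

The function $H$ comes from the model case $h(x)=\beta/x$. For $\beta\in[0,\infty]$ let
\[
\pi_\beta(x)=\exp\Big(-\int_0^x\min\{\beta/y,1\}\dd y\Big).
\]
When $0<\beta<\infty$, this equals $e^{-x}$ for $x\le\beta$ and $e^{-\beta}(\beta/x)^\beta$ for $x\ge\beta$. Integrating,
\begin{equation}\label{eq:model}
\int_\beta^{H(\beta)}(\beta/x)^\beta\dd x=1\qquad\text{and hence}\qquad\int_0^{H(\beta)}\pi_\beta(x)\dd x=1 .
\end{equation}
The second identity also holds for $\beta=0$, and for $\beta=\infty$ with $H(\infty)=\infty$.

\section{Competition Guarantees for a Fixed Distribution}\label{sec:results}

\subsection{Welfare Guarantees}

We first state the constructions and then the matching bound.

\begin{theorem}\label{thm:examples}
Let $\mu$ be a probability measure on $[1,\infty)$ with $\int b\dd\mu\le1$.
\begin{enumerate}[label=\normalfont(\alph*)]
\item There is a distribution $F$ on $[0,1]$ with non-decreasing density and competition profile $\mu$. When $\mu=\delta_e$, it can be chosen with $c_n(F)\to e$.\label{ex:profile}
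\item There is a distribution $F$ on $[0,1]$ with non-decreasing density and $\limsup_n m_n(F)/(n\ln n)\ge1$.\label{ex:growth}
\item There are absolutely continuous distributions $F$ and $F'$ with unbounded support such that $\mu_N(F)\to\mu$ along a subsequence and $\limsup_n m_n(F')/(n\ln n)\ge1$.\label{ex:unbounded}
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:bound}
Every distribution $F$ over the non-negative reals with finite mean satisfies
\[
\limsup_{N\to\infty}\frac1{\ln N}\sum_{n\le N}\frac{b(c_n(F))}n\le1 .
\]
\end{theorem}

Theorem~\ref{thm:examples} is proved in Appendix~\ref{app:examples} and Theorem~\ref{thm:bound} in Appendix~\ref{app:bound}. Together they give the following.

\begin{corollary}\label{cor:main}
Let $F$ range over the distributions on the non-negative reals with finite mean.
\begin{enumerate}[label=\normalfont(\alph*)]
\item A probability measure $\mu$ on $[1,\infty)$ is the competition profile of some $F$ if and only if $\int b\dd\mu\le1$.\label{cor:profile}
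\item For $C\ge e$, the set $\{n:G_{\lfloor Cn\rfloor}(F)<E_n(F)\}$ has upper logarithmic density at most $\theta(C)=1/b(C)$. For suitable $F$, its logarithmic density exists and is arbitrarily close to $\theta(C)$.\label{cor:density}
\item We have $\limsup_n m_n(F)/(n\ln n)\le1$, with equality for some $F$.\label{cor:growth}
\item We have $\mathcal C(F)\le\limsup_N\frac1{\ln N}\sum_{n\le N}c_n(F)/n\le e$, with equality throughout for some $F$.\label{cor:mean}
\end{enumerate}
\end{corollary}

\begin{proof}
Since $b$ is continuous and non-negative, $\mu_N\to\mu$ implies $\int b\dd\mu\le\liminf_N\int b\dd\mu_N$. So \ref{cor:profile} follows from the two theorems.

The set in \ref{cor:density} is $\{n:c_n>C\}$, and the upper bound is Markov's inequality applied to Theorem~\ref{thm:bound}. For $C'>C$, the measure $\theta(C')\delta_{C'}+(1-\theta(C'))\delta_1$ is a profile with no atom at $C$. It gives logarithmic density $\theta(C')$, which tends to $\theta(C)$ as $C'$ decreases to $C$.

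For \ref{cor:growth}, it suffices to consider a subsequence along which $c_n\to\infty$. Fix an integer $r\ge2$. For $n\le k<rn$ we have $c_k\ge m_n/k\ge c_n/r$. By Theorem~\ref{thm:bound} and Proposition~\ref{prop:H}\ref{H:asym},
\[
(1+o(1))\ln n\ge\sum_{n\le k<rn}\frac{b(c_k)}k\ge(1-o(1))\sum_{n\le k<rn}\frac{m_n}{k^2}\ge(1-o(1))\Big(1-\frac1r\Big)c_n .
\]
Letting $r\to\infty$ proves the bound, and Theorem~\ref{thm:examples}\ref{ex:growth} gives equality.

Part \ref{cor:mean} follows from Theorem~\ref{thm:bound}, Proposition~\ref{prop:H}\ref{H:tangent}, and Theorem~\ref{thm:examples}\ref{ex:profile} with $\mu=\delta_e$.
\end{proof}

Substituting $\beta=1/\theta$ in $C=H(\beta)$ gives $\theta=C^{\theta-1}$. Thus $\theta(C)$ is also the extinction probability of a branching process with Poisson$(\ln C)$ offspring.

Part \ref{cor:density} has no analogue for upper natural density. Indeed, $c_k>C$ whenever $n\le k<m_n/C$. For the distribution of Theorem~\ref{thm:examples}\ref{ex:growth}, the set $\{k:c_k>C\}$ therefore has upper natural density one for every $C$.

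We note two limits of scope. First, as in \cite{CLPV25}, we require the benchmark to be matched exactly. In our bounded examples, as for every bounded distribution, the welfare shortfall tends to zero with $n$. Second, for unbounded supports we realize $\mu$ only along a subsequence, and we do not claim that every profile occurs as a full limit within that class.

\subsection{Revenue Guarantees}

A distribution is \emph{regular} if it has a positive density $f$ on the interior of its support, which is an interval, and its virtual valuation $\phi_F(x)=x-(1-F(x))/f(x)$ is non-decreasing. For revenue, let $m_n$ be the least number of buyers with which dynamic pricing earns at least the expected revenue of the optimal auction with $n$ buyers.

\begin{corollary}
Corollary~\ref{cor:main} holds for revenue, with $F$ ranging over the regular distributions with finite mean.
\end{corollary}

\begin{proof}
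We use the known equivalence between pricing and prophet inequalities \cite{CHMS10,CFPV19}. Let $F_\phi^+$ be the law of $\max\{\phi_F(X),0\}$, which has finite mean. The optimal auction earns $E_n(F_\phi^+)$ \cite{M81}. For $g\ge0$ we have $\sup_x(x-g)(1-F(x))=\EE(\phi_F(X)-g)_+$, so optimal dynamic pricing earns $G_m(F_\phi^+)$. This transfers the upper bounds.

Conversely, let $F_0$ have a non-decreasing density on $[0,1]$. The function $v(u)=\frac1u\int_0^uF_0^{-1}(1-z)\dd z$ has a continuous negative derivative on $(0,1)$. Let $F$ be the law of $v(Z)$, with $Z$ uniform on $(0,1)$. Then $\phi_F(v(u))=(uv(u))'=F_0^{-1}(1-u)$. So $F$ is regular and $F_\phi^+=F_0$, which transfers the examples.
\end{proof}

\appendix

\section{Hard Distributions: Proof of Theorem \ref{thm:examples}}\label{app:examples}

\subsection{From Rates to Distributions}

We call a rate $h$ \emph{admissible} if it is positive and locally Lipschitz, and
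\begin{enumerate}[label=(R\arabic*)]
\item $q(x)\to0$ as $x\to\infty$;\label{R1}
\item $h(x)\ln x/q(x)\to0$ as $x\to\infty$;\label{R2}
\item $-h'(x)/h(x)\le q(x)$ for almost every sufficiently large $x$.\label{R3}
\end{enumerate}
Since $(1/q)'=h/q=o(1/\ln x)$, an admissible rate satisfies
\begin{equation}\label{eq:xq}
xq(x)/\ln x\to\infty .
\end{equation}
In particular, $W$ is a bijection of $[0,\infty)$. Let $\psi=q\circ W^{-1}$. This function decreases to zero, and $(W^{-1})'=1/\psi$. Also $\psi'/\psi=-(h/q)\circ W^{-1}$ tends to zero.

We say that $F$ has \emph{tail type} $h$ if $\omega=\omega_1(F)<\infty$ and, for some constant $\kappa>0$,
\[
1-F(\omega-e^{-v})\sim\kappa\,\psi(v)\qquad\text{as }v\to\infty .
\]

\begin{lemma}\label{lem:realize}
Let $h$ be admissible.
\begin{enumerate}[label=\normalfont(\roman*)]
\item Some distribution on $[0,1]$ with non-decreasing density has tail type $h$.\label{real:exist}
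\item Let $F$ have tail type $h$ with constant $\kappa$. For every $\eps\in(0,1)$ and all large $n$,\label{real:bounds}
\[
(1-\eps)\,M_h\big((1-\eps)\kappa n\big)\le\kappa\, m_n(F)\le(1+\eps)\,M_h\big((1+\eps)\kappa n\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For \ref{real:exist}, define $F_0(1-e^{-W(x)})=1-q(x)$ for $x\ge0$. By \ref{R1}, this is an absolutely continuous distribution on $[0,1]$. Its density at $1-e^{-W(x)}$ is $h(x)e^{W(x)}$. By \ref{R3}, the density is non-decreasing on some interval $[z_0,1)$. Conditioning $F_0$ on that interval gives the required distribution.

For \ref{real:bounds}, we start with the pricing policy. By \eqref{eq:log} and a change of variables,
\[
1-e^{-\Delta_k}=\int_0^\infty e^{-z}\big(1-F(\omega-e^{-V_k-z})\big)\dd z .
\]
We have $V_k\to\infty$. The ratio $\psi(v+z)/\psi(v)$ is at most one, and it tends to one as $v\to\infty$, uniformly for bounded $z\ge0$. Dominated convergence gives $\Delta_k\sim\kappa\psi(V_k)\to0$. Therefore
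\[
W^{-1}(V_{k+1})-W^{-1}(V_k)=\int_{V_k}^{V_{k+1}}\frac{\dd v}{\psi(v)}\to\kappa ,
\]
and $W^{-1}(V_k)\sim\kappa k$. Since $V_{m_n-1}<U(n)\le V_{m_n}$, we obtain
\begin{equation}\label{eq:policy}
\kappa\, m_n\sim W^{-1}(U(n)).
\end{equation}

Next we estimate the benchmark. By \eqref{eq:log},
\[
e^{-U(n)}=\int_{-\ln\omega}^\infty e^{-v}F(\omega-e^{-v})^n\dd v .
\]
Let $t_\pm=(1\pm\eps)\kappa n$ and $u_\pm=W(M_h(t_\pm))$. By Lemma~\ref{lem:min}, $u_\pm=\min_{v\ge0}\{v+t_\pm\psi(v)\}$. There is $v_0\ge\max\{0,-\ln\omega\}$, independent of $n$, such that
\[
e^{-t_+\psi(v)}\le F(\omega-e^{-v})^n\le e^{-t_-\psi(v)}\qquad\text{for }v\ge v_0 .
\]
As $h$ is positive, the minimizer $v_+=W(s_{t_+})$ exceeds $v_0$ for large $n$. Restricting the integral to $v\ge v_+$ gives $e^{-U(n)}\ge e^{-v_+-t_+\psi(v_+)}=e^{-u_+}$. Hence $W^{-1}(U(n))\le M_h(t_+)$.

In the other direction, the integrand is at most $e^{-\max\{v,u_-\}}$ for $v\ge v_0$. The range $v<v_0$ contributes at most $\omega e^{-t_-\psi(v_0)}\le\omega e^{v_0}e^{-u_-}$. So
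\[
e^{-U(n)}\le(u_-+1+\omega e^{v_0})\,e^{-u_-}.
\]
Write $M=M_h(t_-)$. Then $M\to\infty$ and $u_-=W(M)\le M$, so $U(n)\ge W(M)-2\ln M$ for large $n$. By \eqref{eq:xq}, for large $n$ we also have
\[
W(M)-W((1-\eps/2)M)\ge(\eps/2)Mq(M)\ge2\ln M .
\]
Hence $W^{-1}(U(n))\ge(1-\eps/2)M$. The two estimates and \eqref{eq:policy} finish the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:examples}\ref{ex:profile}: Prescribed Profiles}

We build an admissible rate $h$ such that every distribution of tail type $h$ has profile $\mu$. By Lemma~\ref{lem:realize}\ref{real:exist}, this suffices.

Let $\nu$ be the image of $\mu$ under $b$, and let $Q(u)=\inf\{\beta\ge0:\nu([0,\beta])>u\}$ for $u\in[0,1)$. Then $Q$ is non-decreasing and $\int_0^1Q\le1$. For $j\ge2$ and $0\le i<j$, set
\[
\beta_{j,i}=(1-2/j)\,Q(i/j)+1/j .
\]
These $j$ numbers are non-decreasing in $i$, have average at most $1-1/j$, and hence lie in $[1/j,j]$. Their empirical distribution tends weakly to $\nu$, since $Q(\lfloor ju\rfloor/j)\to Q(u)$ for almost every $u$.

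Define a continuous function $B:[0,\infty)\to(0,\infty)$ in consecutive blocks $j=2,3,\dots$. Block $j$ has $j$ plateaus of length $j^4$, with values $\beta_{j,0},\dots,\beta_{j,j-1}$ in this order. Each plateau is followed by a ramp of length $j$, on which $\ln B$ moves linearly to its value on the next plateau. Block $j$ ends at a point $L_j\sim j^6/6$. On this block,
\begin{equation}\label{eq:B}
\frac1{j+1}\le B\le j\qquad\text{and}\qquad|(\ln B)'|\le\frac{\ln(j(j+1))}j\le1 .
\end{equation}
Let $h(x)=B(\ln x)/x$ for $x\ge1$, and $h(x)=B(0)$ for $x\le1$.

\begin{claim}
The function $h$ is an admissible rate.
\end{claim}

\begin{proof}
By \eqref{eq:B}, $h$ is non-increasing, and $B(L)\le L$ for large $L$. Also $\int_0^\infty B=\infty$, which gives \ref{R1}.

Let $D(L)=\int_0^L(1-B)$. The plateaus of block $j$ contribute at least $j^4$ to $D$. Any initial portion of them contributes a non-negative amount, because $1-\beta_{j,i}$ is non-increasing in $i$ and has positive sum. The ramps of block $j$, or any portion of them, contribute at least $-j^3$. For $L$ in block $j$ we get
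\[
D(L)\ge\sum_{i=2}^{j-1}(i^4-i^3)-j^3\sim j^5/5 ,
\]
so $D(L)\ge\sqrt L$ for large $L$. With $L=\ln x$ we have $xq(x)=e^{D(L)-B(0)}$. Thus $h(x)\ln x/q(x)\le L^2e^{B(0)-\sqrt L}\to0$, which is \ref{R2}. Finally, $-h'/h\le2/x\le q(x)$ for large $x$, which is \ref{R3}.
\end{proof}

Let $F$ be any distribution of tail type $h$.

\begin{claim}\label{claim:local}
If $B(\ln n)\to\beta\in[0,\infty]$ along a sequence of integers $n\to\infty$, then $c_n(F)\to H(\beta)$ along that sequence.
\end{claim}

\begin{proof}
Fix $r>0$ and let $t=rn$. By \eqref{eq:B} we have $(\ln B)'\to0$, so $th(ty)\to\beta/y$ for every $y>0$. Applying bounded convergence twice, we get for every $C<\infty$
\[
\frac1t\int_0^{Ct}q_t(x)\dd x=\int_0^C\exp\Big(-\int_0^x\min\{th(ty),1\}\dd y\Big)\dd x\to\int_0^C\pi_\beta(x)\dd x .
\]
By \eqref{eq:model}, the limit is below one for $C<H(\beta)$ and above one for $C>H(\beta)$. So $M_h(t)/t\to H(\beta)$ by \eqref{eq:M}. Now take $r=(1\pm\eps)\kappa$ in Lemma~\ref{lem:realize}\ref{real:bounds}, and let $\eps\to0$.
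\end{proof}

Let $g$ be continuous on the compact interval $[1,\infty]$. Claim~\ref{claim:local} and the compactness of $[0,\infty]$ imply that $g(c_n)-g(H(B(\ln n)))\to0$. The function $g\circ H\circ B$ is uniformly continuous, since $\ln B$ is Lipschitz. Therefore
\[
\int g\dd\mu_N(F)=\frac1{\ln N}\int_0^{\ln N}g(H(B(L)))\dd L+o(1).
\]
The ramps form a vanishing fraction of block $j$, and block $j$ forms a vanishing fraction of $[0,L_j]$. Hence the right side tends to $\int g\circ H\dd\nu=\int g\dd\mu$. Since $\mu$ is a probability measure on $[1,\infty)$, this proves that $F$ has profile $\mu$.

If $\mu=\delta_e$, then $Q\equiv1$ and $B(L)\to1$. Claim~\ref{claim:local} then gives $c_n(F)\to e$. \qed

\subsection{Proof of Theorem \ref{thm:examples}\ref{ex:growth}: The Largest Growth}

Let $t_j=2^{j!}$ and $\ell_j=\ln t_j$ for $j\ge1$. Starting from $x_1=0$, define
\[
y_j=x_j+(1-j^{-1/2})\,t_j\ell_j,\qquad x_{j+1}=y_j+t_j(\ell_{j+1}-\ell_j).
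\]
Set $h(x)=1/t_j$ on $[x_j,y_j]$, and $h(x)=e^{-(x-y_j)/t_j}/t_j$ on $[y_j,x_{j+1}]$. This is a positive, locally Lipschitz rate. Its integral over $[x_j,x_{j+1}]$ lies between $(1-j^{-1/2})\ell_j$ and $(1-j^{-1/2})\ell_j+1$. In particular, \ref{R1} holds.

We have $1+\sum_{i<j}(\ell_i+1)=O(\ell_j/j)$. So for large $j$ and $x\in[x_j,x_{j+1}]$,
\[
t_jq(x)\ge\exp\big(\ell_j/\sqrt j-O(\ell_j/j)\big)\ge\exp\big(\ell_j/(2\sqrt j)\big).
\]
On the same interval, $h\le1/t_j$, $-h'/h\le1/t_j$ and $\ln x=O(\ell_j)$. This gives \ref{R2} and \ref{R3}, so $h$ is admissible.

For $t\ge t_j$ we have $q_t(x)=e^{-x/t}$ on $[0,y_j]$, and hence $M_h(t)>y_j$ by \eqref{eq:M}. Let $F$ have tail type $h$, fix $\eps\in(0,1)$, and take $n_j=\lceil t_j/((1-\eps)\kappa)\rceil$. Lemma~\ref{lem:realize}\ref{real:bounds} yields
\[
m_{n_j}(F)\ge(1-\eps)\,y_j/\kappa\ge\big((1-\eps)^2-o(1)\big)\,n_j\ln n_j .
\]
As $\eps$ is arbitrary, $\limsup_n m_n(F)/(n\ln n)\ge1$ for every $F$ of tail type $h$. Lemma~\ref{lem:realize}\ref{real:exist} provides such an $F$ with non-decreasing density. \qed

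\subsection{Proof of Theorem \ref{thm:examples}\ref{ex:unbounded}: Unbounded Supports}

Write $\|F-\tilde F\|=\int_0^\infty|F-\tilde F|$. The definitions, with an induction on $m$, give
\[
|E_n(F)-E_n(\tilde F)|\le n\|F-\tilde F\|,\qquad|G_m(F)-G_m(\tilde F)|\le m\|F-\tilde F\| .
\]
Also $G_{m_n-1}<E_n<G_{m_n+1}$ for every distribution. So for every $\tilde F$ and $N$ there is $\eta(\tilde F,N)>0$ such that $\|F-\tilde F\|\le\eta(\tilde F,N)$ implies $|m_n(F)-m_n(\tilde F)|\le1$ for all $n\le N$.

Let $F_1$ be the distribution from part \ref{ex:profile}, with tail type $h$. We define
\[
F_{j+1}(x)=(1-\eps_j)F_j(x)+\eps_jF_1(x-j),
\]
where $0<\eps_j\le2^{-j}$ is chosen below. Each $F_j$ has tail type $h$ with $\omega_1(F_j)=j$, and therefore has profile $\mu$. Given $F_j$, pick $N_j\ge j$ such that $\mu_{N_j}(F_j)$ is within $1/j$ of $\mu$ in the bounded Lipschitz metric. Then pick $\eps_j$ so small that
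\[
\|F_{j+1}-F_j\|\le2^{-j}\min_{i\le j}\eta(F_i,N_i).
\]
The limit $F$ is a mixture, with positive weights, of the translates of $F_1$ by the non-negative integers. So it is absolutely continuous and has unbounded support. It satisfies $\|F-F_j\|\le\eta(F_j,N_j)$ for every $j$, and in particular has finite mean. Thus $|c_n(F)-c_n(F_j)|\le1/n$ for $n\le N_j$, and $\mu_{N_j}(F)\to\mu$.

To obtain $F'$, start from the distribution of part \ref{ex:growth}, and instead pick $N_j\ge j$ with $c_{N_j}(F_j)\ge(1-1/j)\ln N_j$. \qed

\section{Tightness: Proof of Theorem \ref{thm:bound}}\label{app:bound}

The proof rests on two lemmas. The first attaches a rate to any distribution with an atom at the top of its support. The second is the continuous form of the theorem.

\begin{lemma}\label{lem:rate}
Suppose that $\omega_1(F)<\infty$ and that $F$ has an atom of mass at least $p>0$ at $\omega_1(F)$. Let $\lambda=-\ln F(\EE X)$. Then there is a rate $h$ with $\int_0^\infty h\le\ln(\lambda/p)$ such that $G_k(F)\ge E_t(F)$ for every real $t\ge1$ and every integer $k\ge M_h(t)+1$.
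\end{lemma}

\begin{lemma}\label{lem:integral}
Every rate $h$ satisfies
\[
\int_0^\infty b\Big(\frac{M_h(t)}t\Big)\frac{\dd t}t\le\int_0^\infty h(x)\dd x .
\]
\end{lemma}

We derive the theorem first and prove the lemmas afterwards.

\begin{proof}[Proof of Theorem \ref{thm:bound}]
Fix $\eta\in(0,1)$ and let $p=\eta/(4N)$. Take $N$ so large that $F(\EE X)<1-p$. Then $z=F^{-1}(1-p)$ exceeds $\EE X$.

We collapse the top of $F$ to an atom. Write $X=F^{-1}(Z)$ with $Z$ uniform on $(0,1)$, and let $\omega=\EE(X\mid Z>1-p)$. Let $\tilde X=X$ if $Z\le1-p$, and $\tilde X=\omega$ otherwise. Its distribution $\tilde F$ equals $F$ on $[0,z)$ and $1-p$ on $[z,\omega)$. Since $\EE\tilde X=\EE X<z$, Lemma~\ref{lem:rate} applies to $\tilde F$ with $\lambda=-\ln F(\EE X)$, which does not depend on $N$. Let $h$ be the resulting rate.

Jensen's inequality gives $\EE\max\{\tilde X,g\}\le\EE\max\{X,g\}$ for every $g$. By induction, $G_k(\tilde F)\le G_k(F)$ for every $k$. Next, if $(1+\eta)n\le t\le4N$, then
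\[
1-(1-p)^t\ge\frac{tp}{1+tp}\ge\frac{tp}{1+\eta}\ge np .
\]
Since $p(\omega-z)=\int_z^\infty(1-F)$, it follows that
\[
E_t(\tilde F)=\int_0^z(1-F^t)+\big(1-(1-p)^t\big)(\omega-z)\ge\int_0^z(1-F^n)+n\int_z^\infty(1-F)\ge E_n(F).
\]
Hence $m_n(F)\le M_h(t)+2$ for all such $n$ and $t$.

For $n\le N$, this applies to every $t$ in the interval $I_n=[(1+\eta)n,(1+\eta)(n+1))$. As $M_h(t)\ge t\ge n$, we obtain
\[
c_n(F)\le(1+\eta)\Big(1+\frac1n\Big)\Big(1+\frac2n\Big)\frac{M_h(t)}t\qquad\text{for }t\in I_n .
\]
Let $\rho=1+2\eta$. Choose $n_0$, depending only on $\eta$, such that for $n\ge n_0$ the factor in front of $M_h(t)/t$ is at most $\rho$ and $1/n\le\rho\int_{I_n}\dd t/t$. By Proposition~\ref{prop:H}\ref{H:scale}, for $n_0\le n\le N$,
\[
\frac{b(c_n(F))}n\le\rho\int_{I_n}\Big(\rho^2\,b\Big(\frac{M_h(t)}t\Big)+\rho^2-1\Big)\frac{\dd t}t .
\]
The intervals $I_n$ are disjoint, so Lemma~\ref{lem:integral} gives
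\[
\sum_{n=n_0}^N\frac{b(c_n(F))}n\le\rho^3\ln\frac{4\lambda N}\eta+\rho(\rho^2-1)\ln(N+1).
\]
The terms with $n<n_0$ are finite and do not depend on $N$. Divide by $\ln N$, let $N\to\infty$, and then let $\eta\to0$.
\end{proof}

\subsection{From Distributions to Rates}

\begin{proof}[Proof of Lemma \ref{lem:rate}]
Let $\omega=\omega_1(F)$ and $k\ge1$. On $[G_k,\omega)$ we have $e^{-\lambda}\le F\le1-p$, so \eqref{eq:log} gives $p\le\Delta_k\le\lambda$. For $t\ge1$, Jensen's inequality on $[G_k,\omega]$ gives $e^{-U(t)}\ge\int_{G_k}^\omega F^t\ge e^{-V_k}e^{-t\Delta_k}$. That is,
\begin{equation}\label{eq:tangent}
U(t)\le V_k+t\Delta_k .
\end{equation}
For $v\ge V_1$ define
\[
\xi(v)=\max\Big\{p,\ \sup_{t\ge1}\frac{U(t)-v}t\Big\}.
\]
By \eqref{eq:tangent}, $\xi(V_k)\le\Delta_k\le\lambda$ for every $k\ge1$. The function $\xi$ is a supremum of affine functions with slopes in $[-1,0]$. So it is convex, non-increasing and $1$-Lipschitz, with values in $[p,\lambda]$.

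Let $y$ solve $y'=\xi(y)$ with $y(0)=V_1$. It is an increasing bijection from $[0,\infty)$ to $[V_1,\infty)$. Define $h(x)=-\xi'_+(y(x))$, where $\xi'_+$ is the right derivative. Then $h$ is non-negative, and it is non-increasing by convexity. The Lipschitz function $\ln y'=\ln\xi(y)$ has right derivative $-h$. Therefore
\[
y'=\xi(V_1)\,q,\qquad y=V_1+\xi(V_1)\,W,\qquad\int_0^\infty h\le\ln(\lambda/p).
\]
In particular, $h$ is a rate.

By the definition of $\xi$, we have $U(t)\le y(s)+ty'(s)$ for all $s\ge0$ and $t\ge1$. Minimizing over $s$ with Lemma~\ref{lem:min} gives $U(t)\le y(M_h(t))$. On the other hand,
\[
y^{-1}(V_{k+1})-y^{-1}(V_k)=\int_{V_k}^{V_{k+1}}\frac{\dd v}{\xi(v)}\ge\frac{\Delta_k}{\xi(V_k)}\ge1 ,
\]
so $V_k\ge y(k-1)$. If $k\ge M_h(t)+1$, we conclude that $V_k\ge U(t)$, which means $G_k\ge E_t$.
\end{proof}

\subsection{The Integral Inequality}

We bound $b(M_h(t)/t)$ by a weighted area under the graph of $xh(x)$, in which each level $\beta$ has its own averaging kernel. For $0<\beta\le x$, let
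\[
\Theta_\beta(x)=\Big(1-\int_\beta^x(\beta/y)^\beta\dd y\Big)_+,\qquad K_\beta(x)=\frac{\Theta_\beta(x)}{a(\beta)},
\]
where $a$ is the decreasing function in \eqref{eq:a}. For $x<\beta$ set $K_\beta(x)=0$. By \eqref{eq:model}, $\Theta_\beta$ decreases from one to zero on $[\beta,H(\beta)]$ and vanishes afterwards.

\begin{claim}\label{claim:kernel}
For every $\beta>0$ we have $\int_0^\infty K_\beta(x)\dd x/x=1$. For every $x>0$, the function $\beta\mapsto\Theta_\beta(x)$ is non-decreasing on $(0,x]$.
\end{claim}

\begin{proof}
On $(\beta,H(\beta))$ we have $-x\Theta_\beta'(x)=\beta^\beta x^{1-\beta}=1+(\beta-1)\Theta_\beta(x)$. The substitution $u=\Theta_\beta(x)$ therefore gives $\int_\beta^{H(\beta)}\Theta_\beta(x)\dd x/x=a(\beta)$.

For the second statement, let $J(\beta)=1-\int_\beta^x(\beta/y)^\beta\dd y$. Then
\[
J'(\beta)=1-\int_\beta^x(\beta/y)^\beta\big(1+\ln(\beta/y)\big)\dd y\ge J(\beta).
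\]
So $e^{-\beta}J(\beta)$ is non-decreasing, and hence so is $\Theta_\beta(x)=e^\beta\,(e^{-\beta}J(\beta))_+$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:integral}]
We show that for every $t>0$,
\begin{equation}\label{eq:pointwise}
b\Big(\frac{M_h(t)}t\Big)\le\int_0^\infty\int_0^{xh(x)}K_\beta(x/t)\dd\beta\,\frac{\dd x}x .
\end{equation}
The lemma follows by integrating against $\dd t/t$. Indeed, $\int_0^\infty K_\beta(x/t)\dd t/t=1$ by Claim~\ref{claim:kernel}, so Tonelli's theorem turns the right side into $\int_0^\infty h$.

Replacing $h(x)$ by the rate $th(tx)$ reduces \eqref{eq:pointwise} to the case $t=1$. Let $\beta_0=b(M_h(1))$. We may assume that $\beta_0>0$. Define
\[
A(x)=\min\{xh(x),x\},\qquad A_0(x)=\min\{\beta_0,x\}.
\]
Then $\ln(\pi_{\beta_0}(y)/q_1(y))=\int_0^y(A-A_0)\dd x/x$. By \eqref{eq:M} and \eqref{eq:model}, both $q_1$ and $\pi_{\beta_0}$ are probability densities on $[0,H(\beta_0)]$. Relative entropy is non-negative, so Fubini's theorem gives
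\begin{equation}\label{eq:entropy}
0\le\int_0^{H(\beta_0)}\pi_{\beta_0}\ln\frac{\pi_{\beta_0}}{q_1}=\int_0^{H(\beta_0)}P(x)\big(A(x)-A_0(x)\big)\frac{\dd x}x,
\qquad P(x)=\int_x^{H(\beta_0)}\pi_{\beta_0}.
\end{equation}
For $x\ge\beta_0$ we have $P(x)=e^{-\beta_0}\Theta_{\beta_0}(x)$. For $x\le\beta_0$ we have $P(x)=e^{-x}\ge e^{-\beta_0}$ and $A(x)\le x=A_0(x)$. Replacing $P$ by $e^{-\beta_0}$ on this second range can only increase the last integral in \eqref{eq:entropy}. Since $\Theta_x(x)=1$, we obtain
\begin{equation}\label{eq:linear}
\int_0^\infty w(x)\big(A(x)-A_0(x)\big)\frac{\dd x}x\ge0,\qquad\text{where }w(x)=\frac{\Theta_{A_0(x)}(x)}{a(\beta_0)} .
\end{equation}

We now compare $w$ with the kernels, using Claim~\ref{claim:kernel} and the fact that $a$ is decreasing. If $0<\beta\le A_0(x)$, then $K_\beta(x)\le w(x)$. If $A_0(x)<\beta\le x$, then $A_0(x)=\beta_0$ and $K_\beta(x)\ge w(x)$. Since $0\le A(x)\le x$, whichever of $A(x)$ and $A_0(x)$ is larger, we have
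\[
\int_0^{A(x)}K_\beta(x)\dd\beta\ge\int_0^{A_0(x)}K_\beta(x)\dd\beta+w(x)\big(A(x)-A_0(x)\big).
\]
Because $K_\beta(x)=0$ for $\beta>x$, the two upper limits may be replaced by $xh(x)$ and $\beta_0$, respectively. Integrating against $\dd x/x$ and applying \eqref{eq:linear} and Claim~\ref{claim:kernel}, we get
\[
\int_0^\infty\int_0^{xh(x)}K_\beta(x)\dd\beta\,\frac{\dd x}x\ge\int_0^{\beta_0}\int_0^\infty K_\beta(x)\frac{\dd x}x\dd\beta=\beta_0 .
\]
This is \eqref{eq:pointwise} for $t=1$.
\end{proof}

\end{document}
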